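# Tight Weight Bounds for Pairwise Conjunctions of Shattering Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the relational framework of Kimelfeld and Ré, the entities of a database are classified by a linear function of feature queries. Their results on separability and VC dimension tell us when a suitable classifier exists, but its weights may be exponential in the number $n$ of entities. We determine how far the weights can be reduced by joining the features in pairs. Suppose that the given features shatter the entities. We prove that their pairwise conjunctions realize every labeling with total weight at most $n^{(1/4+o(1))\log_2 n}$. As a consequence, every training instance that is separable by conjunctive queries is separable with this weight by at most $n$ conjunctive queries, each at most twice as large as the database.

Our main result is a matching lower bound, including the constant $1/4$. Over a fixed schema, and for every $m\ge\log_2 n$, we construct a training instance that is shattered by queries with $m$ atoms, and on which every classifier over conjunctive queries with fewer than $3m$ atoms needs weight $n^{(1/4-o(1))\log_2 n}$.

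**Keywords:** feature engineering; conjunctive queries; linear classifiers; margin; mutually unbiased bases

## 1. INTRODUCTION

A classifier that fits its training examples only by a tiny margin is of limited use. One way to enlarge the margin is to add features, and a common choice is to add conjunctions of pairs of existing ones. In a relational database these conjunctions are joins, so they stay within the query language. In this paper we determine the worst-case effect of this operation on features that shatter the training entities.

### 1.1 The Weight of a Classifier

Kimelfeld and Ré [9] model a feature as a unary query, and call a sequence of features a *statistic*. For conjunctive queries (CQs), they characterize the training instances that some statistic separates linearly. They also compute the VC dimension of statistics of connected, selective CQs. Both proofs find a triangular feature matrix and obtain the classifier by substitution, one weight at a time.

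Substitution can make the weights grow quickly. To measure this, we scale a classifier so that its score is at least $1$ on positive examples and at most $-1$ on negative ones. Its *weight* is then the sum of the absolute values of its feature coefficients. The least possible weight is the reciprocal of the $\ell_1$-margin. The canonical statistic of [9] can require weight $2^{\Omega(n)}$ on $n$ entities (Proposition 4.3). We ask how much of this cost disappears when the queries may be slightly larger.

### 1.2 Our Results

Suppose that an instance with $n$ entities is *shattered* by CQs with at most $m$ atoms, so that linear classifiers over these CQs realize all labelings. Let $m\ge\log n$, where logarithms are to base 2. We obtain the following bounds on the weight needed for the worst instance and labeling.

| Atoms allowed in a feature | Worst-case weight |
|---|---|
| from $m$ to $2m-1$ | $2^{\Omega(n)}$ |
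| from $2m$ to $3m-1$ | $n^{(1/4+o(1))\log n}$ |

The first line follows from a known example. The second line is our contribution.

The upper bound rests on a determinant inequality. Roughly, it says that doubling the number of entities from $t$ to $2t$ multiplies the weight by at most $\sqrt t$. The product of these factors over $t=1,2,4,\dots,n$ is about $2^{(\log^2 n)/4}$. For the lower bound, we construct Boolean data that achieve almost this factor at almost every doubling.

The two bounds also settle a question about matrices. A nonsingular $n\times n$ matrix with entries $0$ and $1$ can have a least singular value as small as $n^{-(1/2+o(1))n}$ [1]. We show that once the pairwise products of its rows are included, the extremal value is $n^{-(1/4+o(1))\log n}$.

### 1.3 Scope

The upper bound holds for every shattering statistic. Through the canonical queries, it also holds for every CQ-separable training instance. The lower bound holds for a particular shattering statistic, against all CQs of less than three times its query size. We do not prove it for larger queries, or for the canonical statistic. The assumption of shattering matters: if the features merely separate the given labeling, then their pairwise conjunctions may need weight $2^{\Omega(\sqrt n)}$ (Proposition 4.4).

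### 1.4 Organization

Section 2 fixes the terminology. We prove the upper bound in Section 3 and the lower bound in Section 4. Section 5 describes related work, and Section 6 lists open questions. Three auxiliary proofs are in the appendix.

## 2. PRELIMINARIES

We first recall the parts of the framework of [9] that we need, and then define weights.

### 2.1 Databases and Feature Queries

An *entity schema* is a relational schema with a distinguished unary symbol $\eta$. The *entities* of an instance $I$ are the members of $E=\eta^I$. We write $|I|$ for the number of facts in $I$. A *training instance* is a pair $(I,\lambda)$ with $\lambda:E\to\{-1,1\}$.

A *feature query* is a unary query $\pi$. Its *indicator* $z_\pi\in\{0,1\}^E$ marks the entities that it selects in $I$, and its feature value is $\pi^I(e)=2z_\pi(e)-1$. A *statistic* is a sequence $\Pi=(\pi_1,\dots,\pi_d)$ of feature queries. We denote by $\Pi\wedge\Pi$ the statistic of all queries $\pi_i(x)\wedge\pi_j(x)$ with $i\le j$. The indicator of a conjunction is the entrywise product of the two indicators.

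Our CQs have no constants, negation or built-in relations. The conjunction of two CQs with at most $m$ atoms each is a CQ with at most $2m$ atoms.

### 2.2 Classifiers and Weights

The *weight* of $\Pi$ on $(I,\lambda)$ is the minimum of $\sum_{i=1}^d|w_i|$ over all reals $w_0,\dots,w_d$ such that

$$\lambda(e)\Big(\sum_{i=1}^d w_i\pi_i^I(e)-w_0\Big)\ge1\qquad\text{for all }e\in E .$$

It is infinite if there are no such reals. We say that $\Pi$ *separates* $(I,\lambda)$ if the weight is finite, and that $\Pi$ *shatters* $I$ if it separates $(I,\lambda)$ for every $\lambda$.

**LEMMA 2.1.** *Let $\psi\in\mathbb R^E$ be nonzero, with $\sum_e\psi(e)=0$. Let $\lambda(e)=1$ if $\psi(e)\ge0$, and $\lambda(e)=-1$ otherwise. If $|\langle\psi,z_\pi\rangle|\le\varepsilon$ for every $\pi$ in $\Pi$, then the weight of $\Pi$ on $(I,\lambda)$ is at least $\|\psi\|_1/(2\varepsilon)$. It is infinite if $\varepsilon=0$.*

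PROOF. Multiply the constraint of $e$ by $|\psi(e)|$ and sum over $e$. This gives $\|\psi\|_1\le\sum_i 2w_i\langle\psi,z_{\pi_i}\rangle$. ∎

The case $\varepsilon=0$ shows that if $\Pi$ shatters $I$, then its indicators and the all-ones vector $\mathbf 1$ span $\mathbb R^E$. The converse is immediate.

### 2.3 From Vectors to Instances

Our lower bounds use the fixed schema $\mathbf S_0=\{\eta/1,\ R_0/2,\ R_1/2\}$. The following lemma is proved in the appendix.

**LEMMA 2.2.** *Let $z_1,\dots,z_d\in\{0,1\}^E$, and let $m\ge\max(1,\log d)$ be an integer. There is an instance over $\mathbf S_0$ with entity set $E$ such that:*

1. *Each $z_i$ is the indicator of a connected CQ with $m$ atoms.*
2. *For every $k$, the indicator of a CQ with fewer than $(k+1)m$ atoms is either zero or a product of at most $k$ of the $z_i$. The empty product is $\mathbf 1$.*

## 3. AN UPPER BOUND FOR PAIRWISE CONJUNCTIONS

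### 3.1 Results

Define
$$U(n)=3\,(2n)^{5+(\log 2n)/4}=2^{\frac14\log^2n+O(\log n)} .$$

**THEOREM 3.1.** *Let $\Pi$ shatter an instance $I$ with $n$ entities. For every labeling $\lambda$, some statistic that consists of at most $n$ queries from $\Pi\wedge\Pi$ has weight at most $U(n)$ on $(I,\lambda)$.*

The same proof strengthens the separation lemma of [9].

**COROLLARY 3.2.** *Suppose that a training instance $(I,\lambda)$ with $n$ entities is separated by some statistic of CQs. Then it is separated with weight at most $U(n)$ by at most $n$ CQs, each with at most $2|I|$ atoms.*

### 3.2 Proof of Theorem 3.1

The main step is the following lemma.

**LEMMA 3.3.** *Let $V\subseteq\{0,1\}^n$ span $\mathbb R^n$. If $\psi\in\mathbb R^n$ satisfies $|\langle\psi,zz'\rangle|\le1$ for all $z,z'\in V$, then $\|\psi\|_1\le U(n)$.*

PROOF. Assume that $|\psi_1|\ge\dots\ge|\psi_n|$. Put $a_i=\max(|\psi_i|,1)$ for $i\le n$, and $a_i=1$ for $n<i\le2n$. Let $\sigma_k$ denote the $k$th elementary symmetric polynomial.

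*A determinant inequality.* We claim that for every $t\le n$,

$$|\psi_1\cdots\psi_t|^2\le t^t\,\sigma_{2t}(a_1,\dots,a_{2n}).\tag{1}$$

Choose $z_1,\dots,z_t\in V$ whose restrictions to the first $t$ coordinates are linearly independent. Let $u_i=(z_1(i),\dots,z_t(i))^{\mathsf T}$. The symmetric matrix $\sum_{i\le n}\psi_iu_iu_i^{\mathsf T}$ has entries in $[-1,1]$, so its eigenvalues lie in $[-t,t]$. It therefore equals $\sum_{k\le t}\mu_kr_kr_k^{\mathsf T}$ with $|\mu_k|\le1$ and $\|r_k\|=\sqrt t$. Hence,

$$\sum_{i\le t}\psi_iu_iu_i^{\mathsf T}=\sum_{k\le t}\mu_kr_kr_k^{\mathsf T}-\sum_{i>t}\psi_iu_iu_i^{\mathsf T}.$$

Since $\det(u_1,\dots,u_t)$ is a nonzero integer, the determinant of the left side has absolute value at least $|\psi_1\cdots\psi_t|$. All vectors on the right have norm at most $\sqrt t$. By the Cauchy–Binet formula and Hadamard's inequality, the determinant of the right side has absolute value at most $t^t\sigma_t(a_{t+1},\dots,a_{2n})$. Multiplying by $|\psi_1\cdots\psi_t|\le a_1\cdots a_t$ gives (1).

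*A comparison sequence.* Let $\gamma_i=i^{-5-(\log i)/4}$ and $\Gamma_k=\gamma_1\cdots\gamma_k$. We have $\gamma_{2i}/\gamma_i=2^{-21/4}i^{-1/2}$. Since $\log(2-1/i)\ge1-1/i$, we also have
$$\gamma_{2i-1}/\gamma_i\le i^{-(1-1/i)/2}\le\sqrt{2/i}.$$
Thus $\gamma_{2i-1}\gamma_{2i}\le\gamma_i^2/(20i)$. Using $t!\ge(t/3)^t$, we get

$$t^t\,\Gamma_{2t}\le(3/20)^t\,\Gamma_t^2.\tag{2}$$

Euler's product for the sine gives $\sigma_k(1,\frac14,\frac19,\dots)=(3.14\ldots)^{2k}/(2k+1)!\le10^k/(2k+1)!$. As $i^2\gamma_i$ is nonincreasing and $(2k+1)!\ge4^k(k!)^2$,

$$\sigma_k(\gamma_1,\dots,\gamma_{2n})\le(k!)^2\,\Gamma_k\cdot\frac{10^k}{(2k+1)!}\le(5/2)^k\,\Gamma_k.\tag{3}$$

*The comparison.* Let $A=\max_{t\le2n}(a_1\cdots a_t/\Gamma_t)^{1/t}$. Both sequences $(\log a_i)$ and $(\log A\gamma_i)$ are nonincreasing, and each prefix sum of the first is at most the corresponding sum of the second. That is, the first is weakly majorized by the second. Every symmetric, convex and coordinatewise increasing function preserves this order [12, Chapter 3]. Applying this fact to $y\mapsto\sigma_k(2^{y_1},\dots,2^{y_{2n}})$ and using (3), we obtain

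$$\sigma_k(a_1,\dots,a_{2n})\le(5A/2)^k\,\Gamma_k.\tag{4}$$

Let $t$ attain the maximum that defines $A$. Comparing the products for $t$ and $t-1$ shows that $a_t\ge A\gamma_t$. Suppose that $a_t>1$. Then $t\le n$, and $a_i=|\psi_i|$ for all $i\le t$. Now (1), (4) and (2) give

$$A^{2t}\Gamma_t^2\le t^t(5A/2)^{2t}\,\Gamma_{2t}\le(15/16)^tA^{2t}\Gamma_t^2,$$

a contradiction. So $a_t=1$, and $A\le1/\gamma_{2n}$. Finally, (4) with $k=1$ gives $\|\psi\|_1\le5A/2\le U(n)$. ∎

To prove Theorem 3.1, let $V$ consist of $\mathbf 1$ and the indicators of $\Pi$. By Lemma 3.3 and scaling, every $\psi$ satisfies
$$\langle\psi,\lambda\rangle\le\|\psi\|_1\le U(n)\max_{z,z'\in V}|\langle\psi,zz'\rangle|.$$
By the separating-hyperplane theorem, $\lambda$ is a linear combination of the products $zz'$ whose coefficients have absolute sum at most $U(n)$. A basic optimal solution of the linear program that minimizes this sum uses at most $n$ products. Each product is either $\mathbf 1$ or $(\pi^I+\mathbf 1)/2$ for some $\pi$ in $\Pi\wedge\Pi$. We move the constant parts into $w_0$, and the theorem follows. ∎

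PROOF OF COROLLARY 3.2. The canonical CQ of an entity has $|I|$ atoms. Call two entities equivalent if no CQ distinguishes them. Equivalent entities have equal labels, since $(I,\lambda)$ is separable. Choose one representative from each class. In a suitable order, the indicators of their canonical CQs form, on the representatives, a triangular matrix with unit diagonal [9, Proposition 5.7]. The proof above therefore applies to the representatives. The resulting classifier gives equivalent entities the same score. ∎

## 4. A MATCHING LOWER BOUND

### 4.1 Results

Our main theorem shows that the constant $1/4$ in Theorem 3.1 is optimal. This remains true if we allow any number of features, and all CQs of less than three times the original size.

**THEOREM 4.1.** *For every sufficiently large $n$ and every integer $m\ge\log n$, there is a training instance $(I,\lambda)$ over $\mathbf S_0$ with $n$ entities such that:*

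1. *$I$ is shattered by a statistic of $n-1$ connected CQs with $m$ atoms each.*
2. *Every statistic of CQs with fewer than $3m$ atoms each has weight at least*
$$2^{\frac14\log^2n-O(\log^{3/2}n\,\log\log n)}$$
*on $(I,\lambda)$.*

For an $n\times n$ matrix $Z$, let $Z^{(2)}$ be the $n^2\times n$ matrix whose rows are the entrywise products of pairs of rows of $Z$.

**COROLLARY 4.2.** *The minimum, over all nonsingular $Z\in\{0,1\}^{n\times n}$, of the least singular value of $Z^{(2)}$ is $n^{-(1/4+o(1))\log n}$.*

The next two propositions show that Theorem 3.1 needs both the doubling of the query size and the assumption of shattering. They adapt known examples, and their proofs are in the appendix.

**PROPOSITION 4.3.** *Let $J\ge1$, $n=3J+1$ and $m\ge\log n$. Some training instance over $\mathbf S_0$ with $n$ entities is shattered by CQs with $m$ atoms, while every statistic of CQs with fewer than $2m$ atoms each has weight at least $2^{J-1}$. Moreover, over a schema of unary relations, some CQ-separable training instance with $n$ entities has a canonical statistic of weight at least $2^{J-1}$.*

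**PROPOSITION 4.4.** *Let $J\ge1$ and $m\ge\log(10J)$. Some training instance over $\mathbf S_0$ with $O(J^2)$ entities is separated by CQs with $m$ atoms, while every statistic of CQs with fewer than $3m$ atoms each has weight at least $2^{J-1}$.*

### 4.2 Reduction to Quadratic Forms

We work with formal real variables. A *point* is a finite set $A$ of variables, and we identify it with the linear form $S_A=\sum_{x\in A}x$. A *system* consists of $N$ linearly independent points $A_1,\dots,A_N$ over $N$ variables, together with real *masses* $\psi_1,\dots,\psi_N$. Its *form* is

$$Q=\sum_i\psi_i\,S_{A_i}^2 .$$

The coefficient of $x^2$ in $Q$ is the total mass of the points that contain $x$. For $x\ne y$, the coefficient of $xy$ is twice the total mass of the points that contain both.

**LEMMA 4.5.** *For every sufficiently large $N$ there is a system of $N$ points, one of which has mass 1, such that every coefficient of its form has absolute value at most*
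$$\varepsilon(N)=2^{-\frac14\log^2N+O(\log^{3/2}N\,\log\log N)} .$$

PROOF OF THEOREM 4.1. Take the system for $N=n-1$. Add the empty point, with the mass that makes the total mass zero. Let $E$ be the resulting set of $n$ points, and let $z_x\in\{0,1\}^E$ mark the points that contain the variable $x$. The points are affinely independent, so the $z_x$ and $\mathbf 1$ span $\mathbb R^E$.

Apply Lemma 2.2 to the $z_x$. This gives Part 1. The indicator $z$ of a CQ with fewer than $3m$ atoms is zero or a product of at most two of the $z_x$. Hence $|\langle\psi,z\rangle|\le\varepsilon(N)$. Since $\|\psi\|_1\ge1$, Lemma 2.1 gives Part 2. ∎

PROOF OF COROLLARY 4.2. Lemma 3.3 gives $\|\psi\|_2\le U(n)\|Z^{(2)}\psi\|_2$ for every nonsingular $Z$ and every $\psi$. Conversely, let the columns of $Z$ be the points of Lemma 4.5, and let $\psi$ list their masses. Then $\|\psi\|_2\ge1$ and $\|Z^{(2)}\psi\|_2\le n\,\varepsilon(n)$. ∎

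In the rest of this section we prove Lemma 4.5. We begin with one point of mass 1, and repeatedly cancel the current form by adding lighter points. The new points need new variables in order to be independent, and these variables leave a smaller form behind. We add points in groups of size $t$. In each round, the number of groups doubles and the main part of the form shrinks by a factor of $\sqrt t/2$. From time to time we regroup, so that $t$ stays close to the total number of points.

### 4.3 Frames and Groups

Two orthonormal bases of $\mathbb R^b$ are *unbiased* if every inner product of a vector of one with a vector of the other is $\pm b^{-1/2}$. We use the following known result.

**FACT 4.6** ([5, 6]; see also [4]). *If $b$ is a power of 4, then $\mathbb R^b$ has $b/2+1$ pairwise unbiased orthonormal bases.*

Fix a large even integer $L$, and let $b=2^L$. Denote the bases by $H_\infty,H_1,\dots,H_{b/2}$. Fix $v_1\in H_\infty$. By changing signs, we may assume that every vector of $H_1,\dots,H_{b/2}$ has inner product $+b^{-1/2}$ with $v_1$. The construction proceeds in *rounds*. Initially, only $H_1$ counts as *used*. Each round takes the next basis in the list $H_2,H_3,\dots$, which counts as used from then on.

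Let $t=b^p$, and identify $\mathbb R^t$ with $(\mathbb R^b)^{\otimes p}$. A *frame of order $t$* is a vector-valued linear form
$$\alpha=\sum_{x\in D}x\,u_x,$$
where each $u_x$ is $\pm h_1\otimes\dots\otimes h_p$ and all the $h_i$ belong to used bases. We call $D$ the *support* of $\alpha$, and write $S_\alpha$ for $S_D$. We denote by $\alpha^+$ and $\alpha^-$ the sets of variables that carry the sign $+$ and the sign $-$, respectively. For $p=0$, each $S_D$ is a frame of order 1. If $\alpha$ and $\beta$ have the same order, then $\langle\alpha,\beta\rangle$ and $\|\alpha\|^2$ are quadratic forms.

We use two ways of combining frames of order $t$ with pairwise disjoint supports.

- Every signed sum of them is a frame of order $t$.
- Let $T\ge t$ be a power of $b$, and suppose that there are at most $T/t$ frames $\alpha_i$. Take distinct vectors $g_i$ from the tensor power of $H_1$ in $\mathbb R^{T/t}$. Then $\bigoplus_i\alpha_i=\sum_ig_i\otimes\alpha_i$ is a frame of order $T$. If the same $g_i$ are used on both sides, then $\langle\bigoplus_i\alpha_i,\bigoplus_i\beta_i\rangle=\sum_i\langle\alpha_i,\beta_i\rangle$.

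Consider a round that works at order $t=b^p$, with $p\ge1$. Let $G$ be the $p$th tensor power of the basis of this round, and put $\tau=\sqrt t/2$. Note that $\tau$ is a power of two. A *fresh frame* is $\varphi=\sum_{g\in G}x_g\,g$, where the $x_g$ are $t$ new variables.

Let $\alpha$ be a frame that uses only earlier bases. Let $\varphi$ be a fresh frame, or a sum of two fresh frames. The *group* $(\alpha,\varphi)$ consists of the $t$ linear forms

$$\ell_g=\tfrac12S_\alpha+\langle\tau\alpha+\varphi,\,g\rangle,\qquad g\in G .$$

These forms are points. Indeed, $\langle u_x,g\rangle=\pm t^{-1/2}$, so a variable of $\alpha$ has coefficient $\frac12\pm\frac12$ in $\ell_g$. Also, $\langle\varphi,g\rangle$ is one new variable or a sum of two.

Let $v=v_1^{\otimes p}$. Our choice of signs gives $\sum_{g\in G}g=\sqrt t\,v$. It also gives $\sqrt t\langle\alpha,v\rangle=S_{\alpha^+}-S_{\alpha^-}$ and $\sqrt t\langle\varphi,v\rangle=S_\varphi$. Since $G$ is orthonormal,

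$$\sum_{g\in G}\ell_g^2=\|\tau\alpha+\varphi\|^2+\tau^2R(\alpha,\varphi),\tag{5}$$

where
$$R(\alpha,\varphi)=S_\alpha S_\alpha+\tau^{-1}S_\alpha S_{\alpha^+}-\tau^{-1}S_\alpha S_{\alpha^-}+\tau^{-2}S_\alpha S_\varphi .$$

### 4.4 Three Cancellation Rules

We maintain the form of the system as a sum of *terms*. Each term has a *coefficient* $s$, which is plus or minus an integer power of two. There are three kinds of terms.

- A *square term* is $s\|\alpha\|^2$, where $\alpha$ is a frame.
- A *mixed term* is $sM(\alpha,\beta,\rho)$, where $\alpha,\beta,\rho$ are frames of the same order $t$ with pairwise disjoint supports, and
$$M(\alpha,\beta,\rho)=2\langle\alpha,\beta\rangle+\tau^{-1}\big(\|\beta\|^2+2\langle\beta,\rho\rangle\big).$$
- A *scalar term* is $sS_AS_B$, where $A$ and $B$ are sets of variables.

In particular, $sR(\alpha,\varphi)$ is a sum of four scalar terms, with coefficients of absolute value at most $|s|$.

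To *process* a term, we add points to the system. We then write the sum of the term and the contribution of these points as a sum of new terms, called its *children*.

**Rule 1: a square term $s\|\alpha\|^2$.** Take a fresh frame $\varphi$. Add the group $(\alpha,\varphi)$, giving each point the mass $-s/\tau^2$. By (5), the term becomes

$$-\frac s\tau\,M(\alpha,\varphi,0)\;-\;sR(\alpha,\varphi).$$

**Rule 2: a mixed term $sM(\alpha,\beta,\rho)$.** Take fresh frames $\varphi$ and $\chi$. Add the group $(\alpha+\beta,\varphi+\chi)$ with masses $-s/(2\tau^2)$, and the group $(\alpha-\beta,\varphi)$ with masses $s/(2\tau^2)$. We have

$$\|\tau(\alpha+\beta)+\varphi+\chi\|^2-\|\tau(\alpha-\beta)+\varphi\|^2=4\tau^2\langle\alpha,\beta\rangle+4\tau\langle\beta,\varphi\rangle+\tau M(\alpha+\beta,\chi,\varphi).$$

So the multiples of $\langle\alpha,\beta\rangle$ cancel. Since $\|\beta\|^2+2\langle\beta,\rho-\varphi\rangle=\|\beta+\rho-\varphi\|^2-\|\rho-\varphi\|^2$, the term becomes

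$$\frac s\tau\|\beta+\rho-\varphi\|^2-\frac s\tau\|\rho-\varphi\|^2-\frac s{2\tau}M(\alpha+\beta,\chi,\varphi)-\frac s2R(\alpha+\beta,\varphi+\chi)+\frac s2R(\alpha-\beta,\varphi).$$

**Rule 3: a scalar term $sS_AS_B$.** The identity
$$2S_AS_B=S_{A\cup B}^2+S_{A\cap B}^2-S_{A\setminus B}^2-S_{B\setminus A}^2$$
writes the term as four summands $rS_D^2$ with $r=\pm s/2$. For each summand, take a fresh frame $\varphi=\sum_gx_gg$, and add the $t$ points $D\cup\{x_g\}$ with masses $-r/t$. The summand becomes

$$-\frac{2r}t\,S_DS_\varphi-\frac rt\,\|\varphi\|^2 .$$

Each rule adds equally many points and variables. No old point contains a new variable. On the new variables, the new points form an identity matrix in Rules 1 and 3, and a direct sum of blocks $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ in Rule 2. Hence, every rule turns a system into a system.

COMMENT 4.7. Rule 1 costs one group and leaves a mixed term, which will cost two. Rule 2 costs two groups and leaves two square terms and a mixed term, which will cost four. So, apart from the scalar terms, the number of groups exactly doubles in each round. This is what yields the constant $1/4$, and it is the reason that the two groups of Rule 2 share the frame $\varphi$. ∎

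### 4.5 Increasing the Order

The next lemma packs many terms of low order into a few terms of high order.

**LEMMA 4.8.** *Let $t\le T$ be powers of $b$. Let $\varphi_1,\dots,\varphi_r$ be frames of order $t$ with pairwise disjoint supports, where $r\le2T/t$. Let*
$$Q=\sum_{j\le i}c_{ij}\langle\varphi_i,\varphi_j\rangle,$$
*where for each $i$ at most $K$ of the $c_{ij}$ are nonzero. Suppose that all $c_{ij}$ are integer multiples of a power of two $\delta$, and that $|c_{ij}|<2^B\delta$. Then $Q$ is a sum of $O(K^2B)$ square terms of order $T$, with coefficients of absolute value at most $\max|c_{ij}|$.*

PROOF. Greedily divide the indices into $K+1$ classes, so that $i$ and $j$ are in different classes whenever $j<i$ and $c_{ij}\ne0$. Expand each $|c_{ij}|$ in binary. This writes $Q$ as a sum of summands $\pm2^k\langle\varphi_i,\varphi_j\rangle$.

We sort the summands into batches. Those with $i=j$ are sorted by the coefficient $\pm2^k$. Those with $j<i$ are sorted by the coefficient, by the class of $i$, and by the position of $j$ among the nonzero entries of row $i$. There are $O(K^2B)$ batches, and in each batch the first indices $i$ are distinct. After splitting each batch in two, we may assume that it has at most $T/t$ summands.

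A batch of the first kind equals $\pm2^k\|\bigoplus_i\varphi_i\|^2$. In a batch of the second kind, all first indices lie in one class, and no second index lies in that class. Let $j$ range over the second indices, and define

$$\alpha=\bigoplus_j\varphi_j,\qquad\beta=\bigoplus_j\ \sum_{i\text{ paired with }j}\varphi_i .$$

These are frames of order $T$ with disjoint supports. The batch equals
$$\pm2^k\langle\alpha,\beta\rangle=\pm2^{k-2}\big(\|\alpha+\beta\|^2-\|\alpha-\beta\|^2\big).\qquad∎$$

We now combine the rules with Lemma 4.8 into one *phase* of the construction.

**LEMMA 4.9.** *Let $L$ be sufficiently large, and let $t=b^p$ with $50\le p\le L$. In $7L$ rounds, and by adding at most $2bt$ points, a square term $s\|\alpha\|^2$ of order $t$ can be replaced by $O(L^5)$ square terms of order $bt$. Their coefficients have absolute value at most $b^{24}t^{-L/2}|s|$.*

PROOF. The phase has three stages.

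*Stage 1: square and mixed terms.* For $L$ rounds at order $t$, process the given term and all of its square and mixed descendants. Set the scalar terms aside. By the count in Comment 4.7, round $j$ adds $2^{j-1}$ groups, and as many fresh frames. So this stage adds $b-1$ fresh frames and fewer than $bt$ points.

Each round divides the coefficients of square and mixed terms by at least $\tau$. At the end, these coefficients have absolute value at most $\tau^{-L}|s|$. Fewer than $4b$ scalar terms are set aside, with coefficients of absolute value at most $|s|$.

*Stage 2: scalar terms.* Let $t'=b^{\lfloor p/2\rfloor}$ and $\tau'=\sqrt{t'}/2$. For $6L$ rounds at order $t'$, process the terms that were set aside and all of their descendants, using all three rules.

No rule increases the absolute value of a coefficient. A square or mixed child always gains a factor of at least $\tau'$ over its parent, and so does every child of a scalar term. Hence, any two consecutive rounds gain a factor of at least $\tau'$. Since $\tau'^3\ge\tau$, the final coefficients again have absolute value at most $\tau^{-L}|s|$.

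A term has at most 11 children, and processing it creates at most four fresh frames. As $11^{6L}<b^{20.8}$, the two stages together involve at most $b^{22}$ terms and at most $b^{22}$ fresh frames, for large $L$. Thus, Stage 2 adds at most $b^{22}t'\le t$ points.

*Stage 3: regrouping.* Define the *pieces* to be the restrictions of $\alpha$ to $\alpha^+$ and to $\alpha^-$, followed by the fresh frames of both stages in their order of creation. The pieces have pairwise disjoint supports, and within a piece all variables carry the same sign. By induction over the rules, every frame in a term is a signed sum of distinct pieces of its own order, and every set in a scalar term is a union of supports of pieces. We say that the term *involves* these pieces.

A child involves only pieces of its parent and the at most four pieces that were created when the parent was processed. So a term at depth $j$ involves at most $2+4j$ pieces. Consider a piece $\varphi$ that was created when a term $X$ was processed. It occurs only in descendants of $X$. Any piece that occurs together with $\varphi$, and is not later than $\varphi$, is therefore either involved in $X$ or was created along with $\varphi$. The number of such pieces is at most $K=30L$. The same bound trivially holds for the first two pieces.

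Divide the remaining terms into three families: square and mixed terms of order $t$, square and mixed terms of order $t'$, and scalar terms. Expand the sum of each family as $\sum_{j\le i}c_{ij}\langle\varphi_i,\varphi_j\rangle$. In the first two families, the $\varphi_i$ are the pieces of the respective order. In the third, they are the frames $S_\varphi$ of order 1, one for each piece $\varphi$. We check the conditions of Lemma 4.8 with $T=bt$.

- Each row has at most $K$ nonzero entries, by the previous paragraph.
- The first family uses at most $b+1\le2T/t$ frames. Each of the other two uses at most $b^{22}+2\le T/t'$ frames.
- Each round divides a coefficient by a power of two that is at most $2t$, and so does the expansion of $M$. Hence, every $c_{ij}$ is an integer multiple of $\delta=|s|(2t)^{-7L-1}$.
- In absolute value, a term contributes at most twice its coefficient to any $c_{ij}$. Hence,
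$$|c_{ij}|\le2b^{22}\tau^{-L}|s|\le b^{24}t^{-L/2}|s|.$$

We may thus take $B=O(L\log t)=O(L^3)$. Lemma 4.8 rewrites each family as $O(L^5)$ square terms of order $bt$, with the required coefficients. ∎

### 4.6 Proof of Lemma 4.5

Start with the single point $\{x\}$, of mass 1. Its form is $x^2=\|xg\|^2$ for any $g\in H_1^{\otimes50}$, which is a square term of order $b^{50}$. For $p=50,\dots,L$, apply Lemma 4.9 separately to each current term. The applications for one value of $p$ share their $7L$ rounds, but each has its own fresh variables. In total we use at most $7L^2+1\le b/2$ bases, so Fact 4.6 supplies enough of them.

Each phase multiplies the number of terms by $O(L^5)$. So there are $2^{O(L\log L)}$ terms between phases, and the final number of points is at most

$$2^{O(L\log L)}\,b^{L+1}\le2^{L^2+CL\log L}$$

for an absolute constant $C$. The coefficient of each final term has absolute value at most

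$$\prod_{p=50}^{L}b^{24}\,b^{-pL/2}\le2^{-L^4/4+O(L^2)} .$$

The vectors $u_x$ of a frame are unit vectors, so a square term with coefficient $s$ contributes at most $2|s|$ to the coefficient of any monomial. Hence, every coefficient of the final form has absolute value at most $2^{-L^4/4+O(L^2)}$.

Given $N$, take the largest even $L$ with $L^2+CL\log L\le\log N$. Then $L=\sqrt{\log N}-O(\log\log N)$, and so
$$L^4=\log^2N-O(\log^{3/2}N\,\log\log N).$$
To reach exactly $N$ points, add points of mass zero, each consisting of one new variable. ∎

## 5. RELATED WORK

The framework, the canonical statistic and the triangular matrices that we start from are due to Kimelfeld and Ré [9], who also proposed the study of regularization in this setting. Barceló, Baumgartner, Dalmau and Kimelfeld [2] regularize statistics by limiting their dimension, their number of joins and their hypertree width, and they study the resulting computational problems. Our concern is the weight that a limit on the number of atoms forces.

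For a fixed set of Boolean features, the extremal size of threshold weights was determined by Håstad [8]. Alon and Vũ [1] did the same for the inverses of nonsingular $0/1$ matrices. The example behind Proposition 4.3 is a stack of antichains, whose Möbius function is exponentially large; see Ziegler [15] and Goaoc et al. [7, Example 2.6]. Proposition 4.4 is Beigel's argument for the function ODD-MAX-BIT [3], followed by Helly's theorem.

The closest upper bounds that we know of come from population recovery and from inclusion–exclusion. The partial identification method of Wigderson and Yehudayoff [14], developed further by Lovett and Zhang [11], yields interpolating polynomials of weight $n^{O(\log n)}$ on $n$ distinct Boolean points, using degree $\log n$. For $d$ sets with $n$ Venn regions, Goaoc et al. [7] give inclusion–exclusion formulas of weight $n^{O(\log^2d)}$ that intersect $O(\log n\log d)$ sets at a time. They also prove a lower bound of $n^{2-\epsilon}$ for unrestricted intersections. These results do not assume linear independence, but their degree grows with $n$. Theorem 3.1 assumes shattering and uses degree two. We are not aware of an earlier quasi-polynomial upper bound, or superpolynomial lower bound, in that setting.

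Taking the determinant of a matrix $ZDZ^{\mathsf T}$ with $D$ diagonal, as we do for (1), is familiar from Lindström's work on semilattices [10]. The unbiased bases come from Kerdock codes [5, 6].

## 6. CONCLUDING REMARKS

For a statistic that shatters $n$ entities, joining the features in pairs lowers the worst-case weight from exponential to $n^{(1/4+o(1))\log n}$, and this bound is tight. Three directions remain open.

**Longer conjunctions.** Our construction cancels moments of degree at most two. We do not know whether a superpolynomial lower bound holds for conjunctions of three features, or of any larger constant number.

**Canonical statistics.** The feature matrix of a canonical statistic describes a partial order, which our matrices need not do. The bound of Corollary 3.2 may therefore be improvable.

**Lower-order terms.** The logarithms of our two bounds differ by $O(\log^{3/2}n\log\log n)$. It would be interesting to determine the worst-case weight up to a polynomial factor.

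## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Lemma 2.2

Choose distinct words $u_1,\dots,u_d\in\{0,1\}^m$. For each entity $e$ and each $i$, attach to $e$ an outgoing directed path on new constants, whose $j$th edge belongs to $R_{u_i[j]}$. The path has $m$ edges if $z_i(e)=1$, and $m-1$ edges otherwise. The path query that spells $u_i$ has indicator $z_i$. This proves Part 1.

For Part 2, let $q(x)$ be a CQ that selects some entity. The atoms that are not connected to $x$ can be satisfied regardless of the value of $x$, so we may assume that $q$ is connected. Fix a homomorphism that maps $x$ to an entity. Define the *level* of a variable as the distance of its image from that entity. Every binary atom raises the level by one. By connectivity, the levels are the same for all such homomorphisms, and all variables of level 0 have the same image as $x$. Only these variables occur in $\eta$-atoms.

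Delete the variables of level 0, and consider the connected components of the others. Assign each binary atom to the component of its second variable. An entity $e$ is selected exactly when the atoms of each component can be mapped into one of the paths of $e$, with level 0 mapped to $e$.

If a component has no variable of level $m$, then it can be mapped in this way for every entity. Otherwise, it has an atom from level $j-1$ to level $j$ for every $j=1,\dots,m$. These atoms determine a word $u_i$, and the component can be mapped for $e$ exactly when $z_i(e)=1$. A CQ with fewer than $(k+1)m$ atoms has at most $k$ components of the second kind. ∎

### A.2 Proof of Proposition 4.3

The entities are $e_0$ and the pairs $(j,a)$ with $1\le j\le J$ and $1\le a\le3$. Let $z_{j,a}$ mark $(j,a)$ and all $(j',a')$ with $j'>j$. Together with $\mathbf 1$, these vectors form a triangular basis of $\mathbb R^E$.

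Put $\psi(j,a)=(-1/2)^j$, and choose $\psi(e_0)$ so that $\psi$ sums to zero. Then $\|\psi\|_1\ge1$, and

$$\langle\psi,z_{j,a}\rangle=(-1/2)^j+3\sum_{i=j+1}^J(-1/2)^i=(-1/2)^J .$$

The first statement follows from Lemma 2.2 with $k=1$ and Lemma 2.1.

For the second statement, store each $z_{j,a}$ as a unary relation. The canonical CQ of an entity selects the entities that belong to all of its relations. Its indicator is $z_{j,a}$ for the entity $(j,a)$, and $\mathbf 1$ for $e_0$. So Lemma 2.1 applies again. ∎

### A.3 Proof of Proposition 4.4

Divide $d=10J$ Boolean coordinates into $J$ blocks of ten. Label $y\in\{0,1\}^d$ by $\lambda(y)=(-1)^j$, where $j$ is the last nonzero block of $y$, and $j=0$ if $y=0$. This label is the sign of $1+\sum_j(-20)^jk_j$, where $k_j$ counts the ones in block $j$.

Let $P$ be a multilinear polynomial of degree at most two with $\lambda P\ge1$ on $\{0,1\}^d$. We claim that for each $j$, some $y$ supported on the first $j$ blocks has $(-1)^jP(y)\ge2^j$. For $j=0$, take $y=0$. Given the vector for $j-1$, let $r(k)$ be the average of $(-1)^jP$ over all ways of adding $k$ ones to it in block $j$. Then $r$ is a polynomial of degree at most two [13], and so

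$$18\,r(0)+9\,r(5)=25\,r(1)+2\,r(10).$$

The right side is positive, and $r(0)\le-2^{j-1}$. Hence $r(5)\ge2^j$, which proves the claim. Since $P$ takes both signs, the absolute values of its nonconstant coefficients sum to at least $2^J$.

The polynomials for which this sum is less than $2^J$ form a convex set in a space of dimension $O(J^2)$. By Helly's theorem, $O(J^2)$ of the constraints $\lambda(y)P(y)\ge1$ already exclude all of them. Take the corresponding vectors $y$ as entities, and apply Lemma 2.2 to the $d$ coordinates. The resulting training instance is separated by CQs with $m$ atoms. A classifier of weight $w$ over CQs with fewer than $3m$ atoms gives a polynomial $P$ that satisfies the chosen constraints, and whose nonconstant coefficients have absolute sum at most $2w$. Hence $w\ge2^{J-1}$. ∎
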